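# Counting Inversions: An Elementary Proof of the Sharp Bound for Planar Matchings under Rotation

Claude

*Autonomous unpublished manuscript*

*A Preprint, January 2027*

## Abstract

Aligning planar point sets without known correspondences involves an assignment problem whose solution changes as one set rotates. For two equally weighted sets of $n\ge2$ points under squared Euclidean loss, Bhattacharjee, Campbell and Shome proved that $n(n-1)$ matchings suffice for all rotations. Equivalently, for all $a,b\in\mathbb C^n$, the convex hull of the sums $\sum_i a_ib_{\sigma(i)}$ has at most $n(n-1)$ vertices. We give a short, self-contained proof of this theorem and its sharpness. After perturbing the sets into general position, we sort both from left to right and count the inversions of the optimal matching. Every change of matching lowers this count. The rotating set is reordered $n(n-1)$ times in a full turn, and each reordering raises the count by at most one. The proof uses no linear programming duality, power diagrams or topology of plane curves.

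## 1 Introduction

Planar registration seeks a rotation and a matching that bring two point sets into agreement. At each rotation, the best matching solves a linear assignment problem, and a sweep over all rotations finds the global optimum [13]. Rote asked whether polynomially many matchings suffice for such a sweep [8]. For general parametric assignment problems, they do not [6].

Bhattacharjee, Campbell and Shome [1, Theorem 2] answered Rote's question with the sharp bound $n(n-1)$ for equally weighted sets of $n\ge2$ points under squared loss. They follow a sum of angles that drifts at a constant rate and jumps when the optimal matching changes. The difficulty is to show that every jump opposes the drift. They first arrange that the $n!$ sums $\sum_i a_ib_{\sigma(i)}$ are distinct with no three collinear, so that each change is a single cycle. Strict complementarity and a power diagram turn this cycle into a simple polygon, and a sum over the dual subdivision determines its orientation. Winding numbers and the carpenter's rule theorem [4] then evaluate the jump.

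We keep their plan of balancing jumps against a fixed budget, but replace the whole analysis of the jump. Our observation is that, in general position, tied optimal matchings form a lattice under pointwise comparison of their rank functions. The greatest element has the fewest inversions, and it is the matching that stays optimal as the rotation continues. We never need to examine the cycles by which two matchings differ.

**Contributions.** (i) For points in general position, we derive the lattice property from four inequalities between slopes (Section 5.1). (ii) We deduce, in the same setting, that each change of optimal matching lowers the inversion count (Section 5.2). (iii) We obtain the full theorem of [1], including ties, repeated points and sharpness (Section 5.3). Two standard lemmas are proved in Appendix A, so no proof depends on a cited result.

## 2 Related Work

**Matchings under motion.** The theorem is due to [1], whose proof is the only earlier one known to us. We take from that paper the polygon formulation, the use of a periodic potential, the perturbation step and the extremal examples. Remark 8 relates their potential to ours. Rote [10] proved a quadratic bound for partial matchings under translation along a line. The $n(n-1)$ reorderings that supply our budget form the circular sequence of a point set [5].

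**Orders on permutations.** Pointwise comparison of rank functions is, up to reversal, the Bruhat order [2]. In statistics it is the concordance order, and Tchen [11] shows that covariance and Kendall's tau are monotone in it. Lemma 2 is the strict form of this classical fact for permutations. The pointwise maximum of two rank functions describes an alternating sign matrix, which need not be a permutation matrix [7]. Propp [9] uses maxima and minima of height functions to put a lattice structure on the matchings of a planar bipartite graph. Lemma 4 applies that idea to tied optimal assignments.

**Geometry of quadratic assignment costs.** Lemma 3 is the familiar monotonicity of the support of an optimal plan for squared Euclidean cost [12]. Noncrossing properties for this cost appear in [1] and in the work of Caracciolo, Sicuro and Sportiello [3]. Those properties concern segments between input points. The crossings that we exclude lie in the assignment matrix, once its rows and columns are sorted.

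## 3 Notation and Preliminaries

**Points and matchings.** We identify the plane with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. A matching $\sigma\in S_n$ joins row $i$ to column $\sigma(i)$, and $P_\sigma$ is its permutation matrix. The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

**Rank functions.** The rank function of $\sigma$ is
$$
R_\sigma(s,t)=\#\{i\le s:\sigma(i)\le t\},\qquad 0\le s,t\le n.
$$
For any function $R$ on this grid, put
$$
\partial R(i,j)=R(i,j)-R(i-1,j)-R(i,j-1)+R(i-1,j-1).
$$
Then $\partial R_\sigma=P_\sigma$, and a function that vanishes for $s=0$ and for $t=0$ is determined by $\partial R$. All rank functions agree on the boundary of the grid.

**Rotating polygons.** A point has one vertex and a segment has two. If a convex polygon $\mathcal Q$ has $V\ge2$ vertices, then $e^{\mathrm i\theta}\mathcal Q$ has more than one highest point for exactly $V$ angles in a full turn. We call these angles *critical*. They cut the turn into $V$ open intervals, one for each vertex, on which that vertex alone is highest.

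## 4 Problem Formulation

For $a,b\in\mathbb C^n$, define the *correlation* of a matching and the *permutation polygon*, as in [1], by
$$
z_\sigma=z_\sigma(a,b)=\sum_i a_ib_{\sigma(i)},\qquad
\mathcal P(a,b)=\operatorname{conv}\{z_\sigma:\sigma\in S_n\}.
$$
Given point sets $x,y\in\mathbb C^n$, a matching is *optimal* at rotation $\theta$ if it minimizes
$$
\sum_i|x_i-e^{\mathrm i\theta}y_{\sigma(i)}|^2
=\|x\|^2+\|y\|^2-2\operatorname{Im}\big(\mathrm i e^{\mathrm i\theta}z_\sigma(\bar x,y)\big). \tag{1}
$$
Optimal matchings thus correspond to the highest points of a rotating polygon. We call $\sigma$ a *top matching* of $(a,b)$ if it maximizes $\operatorname{Im}z_\sigma(a,b)$.

## 5 The Sharp $n(n-1)$ Bound by Inversions

**Theorem 1** (Bhattacharjee, Campbell and Shome [1]). *Let $n\ge2$.*

1. *For all $a,b\in\mathbb C^n$, the polygon $\mathcal P(a,b)$ has at most $n(n-1)$ vertices. For every $n$, some pair attains this bound.*
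2. *For all $x,y\in\mathbb C^n$, some list of at most $n(n-1)$ matchings contains an optimal matching for every rotation.*
3. *If the $n!$ correlations $z_\sigma(\bar x,y)$ are distinct, then the optimal matching is unique outside a set of at most $n(n-1)$ angles per turn, and it changes only at those angles.*

Every pair that is generic in the sense of [1] satisfies the hypothesis of part 3.

The proof compares two statistics of a matching, its *inversion count* and its *horizontal score*:
$$
\begin{aligned}
\operatorname{inv}(\sigma)&=\#\{i<k:\operatorname{Re}(a_i-a_k)\operatorname{Re}(b_{\sigma(i)}-b_{\sigma(k)})<0\},\\
H(\sigma)&=\sum_i\operatorname{Re}a_i\,\operatorname{Re}b_{\sigma(i)}.
\end{aligned}
$$
Both depend only on which points are matched, and not on their labels. We call $(a,b)$ *sorted* if $\operatorname{Re}a$ and $\operatorname{Re}b$ are strictly increasing. We call it *admissible* if no three of the $a_i$ are collinear and each of the vectors $\operatorname{Re}a$, $\operatorname{Im}a$, $\operatorname{Re}b$, $\operatorname{Im}b$ has distinct entries. An admissible pair can be sorted by relabeling.

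**Lemma 2** (dominance). *Let $(a,b)$ be sorted. If $\rho\ne\sigma$ and $R_\rho\ge R_\sigma$ pointwise, then $\operatorname{inv}(\rho)<\operatorname{inv}(\sigma)$ and $H(\rho)>H(\sigma)$.*

This classical fact follows by expressing each statistic through rank functions. Appendix A.1 gives the calculation.

### 5.1 The Lattice of Top Matchings

**Lemma 3** (exchange). *Let $\sigma$ and $\tau$ be top matchings, possibly equal. If $\sigma(i)=j$ and $\tau(k)=l$, then*
$$
\operatorname{Im}\big((a_i-a_k)(b_j-b_l)\big)\ge0 .
$$

*Proof.* The edges of $\sigma$ and $\tau$ form a bipartite multigraph in which every degree is two. Replacing the edges $(i,j),(k,l)$ by $(i,l),(k,j)$ preserves the degrees. The new graph is therefore a union of even cycles, and taking alternate edges splits it into two matchings $\rho,\rho'$. Now
$$
(a_i-a_k)(b_j-b_l)=z_\sigma+z_\tau-z_\rho-z_{\rho'},
$$
and the right side has nonnegative imaginary part. ∎

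**Lemma 4** (lattice). *Let $(a,b)$ be admissible and sorted. If $\sigma$ and $\tau$ are top matchings, then $\max(R_\sigma,R_\tau)$ and $\min(R_\sigma,R_\tau)$ are rank functions of top matchings.*

*Proof.* The difference $W=R_\sigma-R_\tau$ satisfies
$$
\begin{aligned}
W(i,t)-W(i-1,t)&=[\sigma(i)\le t]-[\tau(i)\le t],\\
W(s,j)-W(s,j-1)&=[\sigma^{-1}(j)\le s]-[\tau^{-1}(j)\le s].
\end{aligned} \tag{2}
$$
We claim that $W$ never takes both a positive and a negative value on a block $\{i-1,i\}\times\{j-1,j\}$.

Suppose that it does. Adjacent values differ by at most one, so the two signs occupy opposite corners and the other two corners are zero. Hence the differences in (2) are nonzero for $t=j-1,j$ and for $s=i-1,i$. This forces a crossing:
$$
\{\sigma(i),\tau(i)\}=\{l_1,l_2\},\quad l_1<j<l_2,\qquad
\{\sigma^{-1}(j),\tau^{-1}(j)\}=\{k_1,k_2\},\quad k_1<i<k_2 .
$$
For $r,m\in\{1,2\}$, let $\mu_r$ be the slope of $a_i-a_{k_r}$ and $\nu_m$ the slope of $b_{l_m}-b_j$. Lemma 3, applied to the edges $(i,l_m)$ and $(k_r,j)$, gives
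$$
\operatorname{Re}(a_i-a_{k_r})\,\operatorname{Re}(b_{l_m}-b_j)\,(\mu_r+\nu_m)\ge0 .
$$
The product of the first two factors is negative for $r=m$ and positive otherwise. The four inequalities therefore read
$$
\mu_1\le-\nu_1\le\mu_2\le-\nu_2\le\mu_1 .
$$
Thus $\mu_1=\mu_2$, so $a_{k_1},a_i,a_{k_2}$ are collinear. This contradiction proves the claim.

Let $R$ be the maximum or the minimum of $R_\sigma$ and $R_\tau$. By the claim, on each block $R$ coincides with one of these two functions, so every entry of $\partial R$ is $0$ or $1$. The row and column sums of $\partial R$ telescope to boundary values, which are those of a rank function, and hence equal one. Therefore $\partial R$ is a permutation matrix and $R$ is its rank function.

Call the two resulting matchings $\rho$ and $\rho'$. Applying $\partial$ to $R_\rho+R_{\rho'}=R_\sigma+R_\tau$ shows that $z_\rho+z_{\rho'}=z_\sigma+z_\tau$. Since $\sigma$ and $\tau$ maximize the imaginary part, so do $\rho$ and $\rho'$. ∎

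### 5.2 The Inversion Argument

The inversion count identifies the right endpoint of the top face of the polygon.

**Lemma 5** (fewest inversions). *Let $(a,b)$ be admissible, and let $\tau$ have the fewest inversions among its top matchings. Then every top matching $\sigma\ne\tau$ satisfies*
$$
\operatorname{inv}(\tau)<\operatorname{inv}(\sigma)
\qquad\text{and}\qquad
\operatorname{Re}z_\tau>\operatorname{Re}z_\sigma .
$$

*Proof.* Sort the pair. By Lemma 4, $\max(R_\sigma,R_\tau)$ is the rank function of a top matching. That matching is $\tau$, since otherwise Lemma 2 would give it fewer inversions than $\tau$. Thus $R_\tau\ge R_\sigma$, and Lemma 2 yields
$$
\operatorname{inv}(\tau)<\operatorname{inv}(\sigma),\qquad H(\tau)>H(\sigma). \tag{3}
$$

The pair $(-\mathrm ia,\mathrm ib)$ is also admissible. It has the same correlations, and hence the same top matchings. Write $\operatorname{inv}'$ and $H'$ for its two statistics. Its real parts are $\operatorname{Im}a$ and $-\operatorname{Im}b$, so $\operatorname{Re}z_\rho=H(\rho)+H'(\rho)$ for every $\rho$. It suffices to show that $\operatorname{inv}'-\operatorname{inv}$ is constant on top matchings. Then $\tau$ also minimizes $\operatorname{inv}'$ among them, and (3) for the second pair gives $H'(\tau)>H'(\sigma)$.

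Fix a top matching $\rho$ and rows $i<k$. Let $\alpha_1,\alpha_2\in\{\pm1\}$ be the signs of the real and imaginary parts of $a_i-a_k$, and let $\beta_1,\beta_2$ be those of $b_{\rho(i)}-b_{\rho(k)}$. By Lemma 3, the products $\alpha_1\beta_2$ and $\alpha_2\beta_1$ are not both negative. Hence $(\alpha_1-\beta_2)(\beta_1-\alpha_2)=0$, and these rows contribute
$$
\frac{1+\alpha_2\beta_2}{2}-\frac{1-\alpha_1\beta_1}{2}
=\frac{\alpha_1\alpha_2+\beta_1\beta_2}{2}
$$
to $\operatorname{inv}'(\rho)-\operatorname{inv}(\rho)$. Here $\alpha_1\alpha_2$ is the sign of the slope between two points of $a$, and $\beta_1\beta_2$ is the sign of the slope between their partners. Summing over $i<k$ visits each unordered pair of points of $a$ once, and likewise for $b$. The total is therefore independent of $\rho$. ∎

### 5.3 The Sharp Bound

Degenerate inputs are handled by the usual perturbation, proved in Appendix A.2.

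**Lemma 6** (perturbation). *If $(a',b')$ is sufficiently close to $(a,b)$, then $\mathcal P(a',b')$ has at least as many vertices as $\mathcal P(a,b)$.*

*Proof of Theorem 1.* To bound the number $V$ of vertices, we may assume by Lemma 6 that the $a_i$ are distinct with no three collinear, and that the $b_j$ are distinct. We may also assume $V\ge2$.

Let $\theta_1<\dots<\theta_V<\theta_{V+1}=\theta_1+2\pi$ be consecutive critical angles of $\mathcal P(a,b)$. Replacing $(a,b)$ by $(\lambda a,\bar\lambda b)$ with $|\lambda|=1$ changes no correlation. All but finitely many $\lambda$ make every pair $(e^{\mathrm i\theta_m}a,b)$ admissible, and we make such a replacement.

Write $I(\sigma,\theta)$ for the inversion count of $\sigma$ with respect to $(e^{\mathrm i\theta}a,b)$. Choose a matching $\sigma_m$ whose correlation is the highest vertex for $\theta_m<\theta<\theta_{m+1}$, and set $\sigma_0=\sigma_V$.

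At $\theta_m$, the distinct matchings $\sigma_{m-1}$ and $\sigma_m$ are both top. Since $\sigma_m$ remains top as $\theta$ increases, it maximizes
$$
\frac{d}{d\theta}\operatorname{Im}(e^{\mathrm i\theta}z_\sigma)\Big|_{\theta=\theta_m}
=\operatorname{Re}(e^{\mathrm i\theta_m}z_\sigma)
$$
among the top matchings at $\theta_m$. It is therefore the matching $\tau$ of Lemma 5, and
$$
I(\sigma_{m-1},\theta_m)-I(\sigma_m,\theta_m)\ge1 .
$$
Summing over $m$ and regrouping cyclically gives
$$
V\le\sum_{m=1}^V\big(I(\sigma_m,\theta_{m+1})-I(\sigma_m,\theta_m)\big). \tag{4}
$$
Within each summand the matching is fixed. A pair of rows $i<k$ contributes at most one, and it contributes only if $\operatorname{Re}(e^{\mathrm i\theta}(a_i-a_k))$ changes sign between $\theta_m$ and $\theta_{m+1}$. This sinusoid changes sign twice per turn. Hence
$$
V\le2\binom n2=n(n-1).
$$
Proposition 7 below shows that equality occurs.

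For part 2, choose one matching for each vertex of $\mathcal P(\bar x,y)$ and apply (1). Under the hypothesis of part 3, this polygon has $V\ge2$ vertices, and each belongs to exactly one matching. The optimal matching is then unique and constant between consecutive critical angles of $\mathrm i\mathcal P(\bar x,y)$, and there are $V\le n(n-1)$ such angles. ∎

The extremal inputs are those of [1, Proposition 7]. A single swap verifies them.

**Proposition 7** (tightness). *Let $n\ge2$, let $a\in\mathbb R^n$ have distinct entries, and let the differences $b_j-b_l$, $j<l$, be nonzero and pairwise non-parallel. Then $\mathcal P(a,b)$ has exactly $n(n-1)$ vertices.*

*Proof.* There are $n(n-1)$ distinct angles per turn at which some $e^{\mathrm i\theta}(b_j-b_l)$ is real. At such an angle, take a top matching of $(e^{\mathrm i\theta}a,b)$ and swap the rows $i,k$ matched to $j,l$. The rotated correlation changes by the nonzero real number $-(a_i-a_k)e^{\mathrm i\theta}(b_j-b_l)$. This produces a second highest point, so the angle is critical. Hence $V\ge n(n-1)$, and the upper bound gives equality. ∎

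For example, take $a_i=i$ and $b_j=2^j+\mathrm i\,4^j$. The differences $b_j-b_l$ have the distinct slopes $2^j+2^l$.

**Remark 8** (relation to the phase). For a top matching of an admissible pair, the argument of $(a_i-a_k)(b_{\sigma(i)}-b_{\sigma(k)})$ lies in $[0,\pi]$. It equals the sum of the arctangents of the two slopes, plus $\pi$ if rows $i,k$ form an inversion. Summing over pairs shows that, on top matchings, the phase of [1] in the upward direction equals $\pi\operatorname{inv}(\sigma)$ plus a term independent of $\sigma$. Thus the two potentials measure the same jumps. Writing them as inversion counts allows an order argument to determine their sign.

## 6 Conclusion

The sharp bound for equally weighted planar matchings under rotation follows from counting inversions. In general position, tied optima form a lattice, and the rotation leaves each tie through the matching with the fewest inversions. Only $n(n-1)$ inversions can be created in a full turn, which limits the number of changes. Perturbation extends the vertex bound to all inputs.

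**Limitations.** As in [1], the theorem concerns complete planar matchings with equal weights and squared loss. We show that each drop is at least one without evaluating it. The proof therefore does not recover the finer identity of [1, Lemma 5], which accounts for the budget through cycle lengths and enclosed points.

**Open directions.** Rank functions also make sense for transport plans with unequal weights, but a weighted inversion count need not drop by a whole unit. It would be interesting to know whether the order structure still gives a bound polynomial in the number of points alone.

## Appendix A: Proofs of the Standard Lemmas

### A.1 Dominance

*Proof of Lemma 2.* Put $p=\operatorname{Re}a$ and $q=\operatorname{Re}b$. Expanding each factor into consecutive differences gives
$$
\sum_i(p_n-p_i)(q_n-q_{\sigma(i)})
=\sum_{s,t=1}^{n-1}(p_{s+1}-p_s)(q_{t+1}-q_t)\,R_\sigma(s,t).
$$
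The left side is $H(\sigma)$ plus a term independent of $\sigma$. The coefficients on the right are positive, and $R_\rho>R_\sigma$ at some interior grid point. Hence $H(\rho)>H(\sigma)$.

For any two matchings, let $N(\sigma,\rho)$ count the pairs $i\le k$ with $\sigma(i)\le\rho(k)$. Then $N(\sigma,\sigma)=\binom{n+1}2-\operatorname{inv}(\sigma)$. For fixed $i$, inclusion–exclusion gives
$$
n-(i-1)-(\sigma(i)-1)+R_\rho(i-1,\sigma(i)-1)
$$
choices of $k$. Counting first by $i$ and then by $k$, we obtain
$$
N(\sigma,\rho)=n+\sum_iR_\rho(i-1,\sigma(i)-1)=\sum_kR_\sigma(k,\rho(k)).
$$
When $R_\rho\ge R_\sigma$, the first expression gives $N(\sigma,\sigma)\le N(\sigma,\rho)$, and the second gives $N(\sigma,\rho)\le N(\rho,\rho)$.

The last inequality is strict. At the first row $k$ where the matchings differ,
$$
0\le R_\rho(k,t)-R_\sigma(k,t)=[\rho(k)\le t]-[\sigma(k)\le t]
$$
for every $t$. Thus $\rho(k)<\sigma(k)$, and the difference equals one at $t=\rho(k)$. It follows that $\operatorname{inv}(\rho)<\operatorname{inv}(\sigma)$. ∎

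### A.2 Perturbation

*Proof of Lemma 6.* For each vertex $v$ of $\mathcal P(a,b)$, choose a real linear functional maximized only at $v$. It strictly prefers the matchings with correlation $v$ to all other matchings. These finitely many strict inequalities persist for $(a',b')$ near $(a,b)$. Any vertex of $\mathcal P(a',b')$ maximizing this functional is therefore $z_\sigma(a',b')$ for some $\sigma$ with $z_\sigma(a,b)=v$, and so lies near $v$. For a small enough perturbation, the vertices obtained from different $v$ are distinct. ∎
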